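\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tow}{tow}

\begin{document}

\title{\bf A Tower-of-Exponentials Lower Bound for Solving Delayed Forward and Backward Stochastic Differential Equations by Arithmetic Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma, Xu and Zhang solve delayed linear forward-backward stochastic differential equations (D-FBSDEs) by discretizing time and passing to the limit. We show that this can take a tower of exponentials many operations, and that no arithmetic method avoids the tower. For delay $1$ and integer horizon $m\ge7$, we give a uniquely solvable two-dimensional system with constant coefficients for which every algebraic computation tree that reads the terminal matrix and distinguishes $|p(0)|\le1$ from $|p(0)|\ge4$ has depth at least a tower of height $m-6$. Discretization achieves height $m+O(1)$, so on this problem it is optimal up to an additive constant in the height. A second system has coefficients in $\{0,\pm1\}$, satisfies the Riccati hypothesis, and has a solution bounded in mean square uniformly in the horizon. For delay $1$, horizon $7$ and any step $1/d$ with $15\le d\le10^{200}$, its discretization either has infinitely many solutions or has an error exponentially large in $d$ at some grid time.
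\end{abstract}

\section{Introduction}

Forward and backward stochastic differential equations (FBSDEs) express the optimality conditions of stochastic control problems and differential games. Their solvability was obtained by contraction in \cite{Ant}, by the four step scheme in \cite{MPY}, and under monotonicity in \cite{PW}. Linear systems were related to Riccati equations in \cite{Yong}, and \cite{MWZZ} gave a unified treatment through decoupling fields.

When decisions are based on information that is $h$ time units old, the equations contain conditional expectations with respect to $\mathcal F_{t-h}$. The corresponding linear quadratic (LQ) control problems were solved in \cite{ZLXF} in discrete time and in \cite{ZX} in continuous time. Ma, Xu and Zhang \cite{MXZ} treated general linear D-FBSDEs of this kind. They solve a discretized system by backward induction and let the step tend to zero, assuming that a delayed Riccati equation is solvable. They propose this as a general method, but give no estimate for the limit. We ask how fine the mesh must be, and whether another method could do much better.

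Without delay, \cite{BZ} analyzed the time discretization of coupled FBSDEs, and \cite{XZ} recently obtained sharp polynomial rates under a contraction condition. For forward equations, \cite{JMY} and \cite{MY} showed that convergence can be arbitrarily slow in the number of evaluations of the Brownian path or of the coefficients. Those examples use specially constructed nonlinear coefficients, whereas a linear system with constant coefficients is described by finitely many numbers. We know of no earlier lower bound on the cost of solving the equations of \cite{MXZ}.

In this paper, we prove three results. We describe them here for $h=1$ and an integer horizon $T=m$. Firstly, we identify a class of fully coupled D-FBSDEs that are uniquely solvable for every horizon. On this class, for bounded coefficients and fixed dimensions and accuracy, discretization finds $p(0)$ at a cost bounded by a tower of exponentials of height $m+O(1)$ (Theorem \ref{upper}). Secondly, for a two-dimensional system in this class and $m\ge7$, every algebraic computation tree needs a tower of height $m-6$ to obtain one bit of information about $p(0)$ from the terminal matrix (Theorem \ref{lower}). Thirdly, we give a system whose solution, Riccati matrices and feedback gain are all bounded independently of $m$. Its discretization nevertheless fails until the number of steps is a tower of height $m-O(1)$, and its sensitivity to the terminal matrix is a tower as well (Theorem \ref{tame}).

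Several ingredients are known. Lemmas \ref{cont} and \ref{disc} are essentially the decoupling results of \cite{MXZ}, and Lemma \ref{conv} is a routine error estimate. The equation $s'(\tau)=s(\tau)s(\tau-h)$ behind our examples is of delayed logistic type, see \cite{GNR}. Solved step by step, it resembles the classical system $y_j'=y_{j-1}y_j$, whose solution is a tower with height equal to the dimension, see \cite{BGP}. Bounding the depth of a computation by counting connected components is the method of \cite{BO}. The relation between the growth of a harmonic function and its sign changes goes back to Gelfond, see \cite{NPS}, and our variant follows the multiplier idea of Robertson \cite{Rob}.

Section 2 formulates the problem and Section 3 contains the main results. Section 4 applies them to a differential game, and Section 5 concludes. Three auxiliary lemmas are proved in the Appendices.

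Notation: $\{\mathcal F_t\}$ is the completed filtration of a one-dimensional Brownian motion $w$, with $\mathcal F_t=\mathcal F_0$ for $t<0$. We write $\hat x(t|r)=E[x(t)|\mathcal F_r]$ and $\hat x(t)=\hat x(t|t-h)$. Solutions are adapted and square integrable. Complex vectors and matrices are identified with real ones of twice the size. Throughout, $0<h\le1$, and
\[
\tow(0)=1,\qquad \tow(j+1)=e^{\tow(j)}.
\]

\section{Problem Formulation}

The D-FBSDEs of \cite{MXZ} are
\begin{equation}\label{FB}
\begin{aligned}
dx&=(Ax+B\hat p+C\hat q)\,dt+(\bar Ax+\bar B\hat p+\bar C\hat q)\,dw,\\
dp&=-(Dp+\bar Dq+Qx)\,dt+q\,dw,\\
x(0)&=x_0,\qquad p(T)=Hx(T),
\end{aligned}
\end{equation}
with constant matrices of compatible sizes. Let $\kappa\ge1$ bound the operator norms of all these matrices, including $H$. The letter $c$ denotes positive integers that depend only on $\kappa$ and may change from line to line.

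We write the Riccati equations in the form
\begin{align}
-\dot S&=F(S,P):=DS+SA+Q+SBS+(SC+\bar D)PL,\qquad S(T)=H,\label{RS}\\
P(t)&=e^{D\theta}S(t+\theta)e^{A\theta}+\int_0^\theta e^{Du}\big[\bar DP(t+u)\bar A+Q\big]e^{Au}\,du,\label{RP}
\end{align}
where $\theta=\min(h,T-t)$ and $L=(I-\bar CP)^{-1}(\bar A+\bar BS)$. We say that \emph{condition (R)} holds if (\ref{RS})--(\ref{RP}) have a continuous solution on $[0,T]$ with $I-\bar CP(t)$ invertible. In that case $P$ solves the Riccati equations of \cite[Theorem 3.1]{MXZ}, see (\ref{Pdot}) below. (The factor $(I-\bar CP)^{-1}$ is printed in another position there. This makes no difference for our examples.)

Let $T=N\delta$ and $h=d\delta$ with positive integers $N,d$. Put $t_k=k\delta$, $\Delta w_k=w(t_{k+1})-w(t_k)$, $\tilde A=I+\delta A$ and $\tilde D=I+\delta D$. Let $E_k$ be the conditional expectation given $\Delta w_0,\dots,\Delta w_{k-1}$, with $E_k=E$ for $k\le0$. The discretization of \cite[Lemma 3.1]{MXZ}, with the index of $p$ shifted by one, is
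\begin{equation}\label{scheme}
\begin{aligned}
x_{k+1}&=\tilde Ax_k+\delta E_{k-d}[Bp_{k+1}+Cq_k]+\sigma_k\Delta w_k,\\
\sigma_k&=\bar Ax_k+E_{k-d}[\bar Bp_{k+1}+\bar Cq_k],\qquad q_k=\delta^{-1}E_k[\Delta w_k\,p_{k+1}],\\
p_k&=\tilde DE_kp_{k+1}+\delta\bar Dq_k+\delta Qx_k,\qquad p_N=Hx_N.
\end{aligned}
\end{equation}

By an \emph{arithmetic method} we mean an algebraic computation tree. Each inner node either applies one of $+,-,\times,\div$ to inputs, real constants or earlier results, or branches on the sign of such a quantity. Each leaf carries an answer, and no admissible input leads to a division by zero. The tree and its constants may depend arbitrarily on $T$ and $h$. Its \emph{cost} is its depth. This model includes high-order, extrapolated and adaptive schemes, linear solves, and finitely many Newton or Picard iterations, all in exact arithmetic. It excludes randomization and exact evaluation of non-rational functions of the input.

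The problem is to determine how small $\delta$ must be in (\ref{scheme}), and how much any arithmetic method can save.

\section{The Limits of the Method of Discretization}

We proceed in three steps. We first record the solutions of (\ref{FB}) and (\ref{scheme}) and an error estimate. We then study a scalar delay equation. Finally we realize that equation as a Riccati equation in two different ways.

\begin{lemma}\label{cont}
Under (R), the system (\ref{FB}) has a unique solution. Define
\[
\Pi=-S(BS+CPL)-\bar DP(L-\bar A)\ \text{ on }[0,T],\qquad \Pi=0\ \text{ on }(T,\infty),
\]
and $P(t,r)=e^{D(r-t)}\Pi(r)e^{A(r-t)}$. The solution is given by
\begin{align}
dx&=\big[Ax+(BS+CPL)\hat x\big]dt+\sigma\,dw,\qquad \sigma=\bar Ax+(L-\bar A)\hat x,\label{loop}\\
p(t)&=P(t)x(t)-\int_t^{t+h}P(t,r)\hat x(t|r-h)\,dr,\qquad q=P\sigma.\label{pq}
\end{align}
Moreover $Ep(t)=S(t)Ex(t)$, and in particular $p(0)=S(0)x_0$.
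\end{lemma}

For the discrete system, put $P_N^i=H$ for $0\le i\le d$, and write $S_k=P_k^0$ and $P_k=P_k^d$. Consider the backward recursion
\begin{align}
X_k&=\tilde A+\delta(BS_{k+1}X_k+CP_{k+1}L_k),\qquad L_k=\bar A+\bar BS_{k+1}X_k+\bar CP_{k+1}L_k,\label{XL}\\
S_k&=\tilde DS_{k+1}X_k+\delta(\bar DP_{k+1}L_k+Q),\label{Sk}\\
P_k^i&=\tilde DP_{k+1}^{i-1}\tilde A+\delta(\bar DP_{k+1}\bar A+Q),\qquad 1\le i\le d.\label{Pk}
\end{align}
Here (\ref{XL}) is a linear system for $(X_k,L_k)$ with matrix
\[
\Gamma_k=\begin{bmatrix}I-\delta BS_{k+1}&-\delta CP_{k+1}\\-\bar BS_{k+1}&I-\bar CP_{k+1}\end{bmatrix}.
\]

\begin{lemma}\label{disc}
Every solution of (\ref{XL})--(\ref{Pk}) gives a solution of (\ref{scheme}) with $Ep_k=S_kEx_k$ and $\sigma_0=L_0x_0$. If all $\Gamma_k$ are invertible, then (\ref{scheme}) has no other solution.
\end{lemma}

\begin{lemma}\label{conv}
Assume (R), and let $M\ge2$ bound $\|S\|$, $\|P\|$ and $\|(I-\bar CP)^{-1}\|$ on $[0,T]$. There is a $c$ such that the following holds with $K=\exp(M^c(1+T))$. If $K\delta\le1$, then all $\Gamma_k$ are invertible and
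\[
\|S_k-S(t_k)\|+\|P_k-P(t_k)\|\le K\delta,\qquad 0\le k\le N.
\]
\end{lemma}

These three lemmas are proved in the Appendices.

For $\lambda\in\mathbb C$, let $s(\tau;\lambda)$ solve
\begin{equation}\label{seq}
s'(\tau)=s(\tau)s(\tau-h)\quad(\tau>0),\qquad s(\tau)=\lambda\quad(\tau\le0).
\end{equation}
Equivalently,
\begin{equation}\label{sexp}
s(\tau;\lambda)=\lambda\exp\int_0^\tau s(u-h;\lambda)\,du,\qquad\tau\ge0.
\end{equation}
Proceeding in steps of length $h$, we see that $s$ exists for all $\tau$ and is entire in $\lambda$. We write $s(\tau)=s(\tau;1)$. This function is nondecreasing.

\begin{lemma}\label{growth}
\begin{enumerate}
\item[(i)] $s(\tau;\lambda)=\lambda+\sum_{j\ge2}s_j(\tau)\lambda^j$ with $0\le s_j(\tau)\le\max(\tau,0)^{j-1}$.
\item[(ii)] If $h=1$, then $s(m)\ge\tow(m-2)$ for all integers $m\ge3$, and $s(4)>10^{210}$.
\item[(iii)] If $j\ge0$ is an integer and $j+5\le(\tau-1)/h-\log(1/h)$, then $s(\tau)\ge\tow(j)$.
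\end{enumerate}
\end{lemma}

\begin{proof}
Put $s_1=1$. For $j\ge2$, $s_j$ vanishes on $(-\infty,0]$, and $s_j'(\tau)=\sum_{i=1}^{j-1}s_i(\tau)s_{j-i}(\tau-h)$ for $\tau>0$. By induction $0\le s_j'\le(j-1)\tau^{j-2}$, which gives (i).

The function $a(\theta)=hs(h\theta)$ solves (\ref{seq}) with delay $1$ and initial value $h$. Suppose $a(\theta_0)\ge2$. Set $\theta_{j+1}=\theta_j+1+2^{-j}$ and $b_j=2^{-j}a(\theta_j)$. By monotonicity, $a(\theta_{j+1})\ge a(\theta_j)e^{b_j}$. So, inductively, $b_j\ge2$ and $b_{j+1}\ge\frac12b_je^{b_j}\ge e^{b_j}$. As $\theta_j\le\theta_0+j+2$, we get
\begin{equation}\label{iter}
a(\theta_0+j+2)\ge\exp^{\circ j}\big(a(\theta_0)\big).
\end{equation}
For $h=1$ we have $s(1)=e$, and the first claim in (ii) follows.

For the second claim, $s(\tau)=\exp(e^{\tau-1})$ on $[1,2]$. Hence
\[
\log s(3)=e+\int_0^1\exp(e^u)\,du=e+1+\sum_{j\ge1}\frac{e^j-1}{j\cdot j!}>9,
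\]
as the first seven terms show. On $[2,3]$ we have $s'\le16s$. Thus $\log s(4)\ge\int_2^3s\ge(e^9-16)/16>500$.

For (iii), note that $a(\theta)/a(\theta-1)\le e^{a(\theta)}$. So $b=1/a$ satisfies $b(0)=1/h$ and $b'\le-e^{-1/b}$. Since $e^u\le1+u+1.1u^2$ on $[0,2]$, the function $b$ reaches $1/2$ at a time
\[
\theta_0\le\int_{1/2}^{1/h}e^{1/b}\,db\le\frac1h+\log\frac1h+3.
\]
Now use (\ref{iter}) and $s(\tau)\ge a(\tau/h)$.
\end{proof}

We now come to the main results, beginning with the upper bound.

\begin{theorem}\label{upper}
Suppose that $B=0$, $\bar C=0$, and either $C=0$ or $\bar B=0$. Let $T>0$ be arbitrary and $m=\lceil T/h\rceil$. Then (R) holds, (\ref{FB}) is uniquely solvable, and $\|S\|,\|P\|\le\tow(m+c)$.

If $T=mh$ and $0<\varepsilon\le1$, then (\ref{scheme}) with $d=\lceil\tow(m+c)/\varepsilon\rceil$ is uniquely solvable and $|p_0-p(0)|\le\varepsilon|x_0|$. In fixed dimensions, $p_0$ is computed with $O(md^2)$ arithmetic operations.
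\end{theorem}

\begin{proof}
Under the assumptions,
\[
F(S,P)=DS+SA+Q+SCP\bar A+\bar DP\bar A+\bar DP\bar BS,
\]
which is affine in $S$. Suppose $S,P$ are known on $[T-jh,T]$, and let $M_j$ be the maximum of $1+\|S\|+\|P\|$ there. On the preceding interval of length $h$, the term $S(t+\theta)$ in (\ref{RP}) is already known. So (\ref{RP}) is a linear Volterra equation for $P$. It has a continuous solution, and Gronwall's inequality gives $\|P\|\le cM_j$. Then (\ref{RS}) is a linear equation for $S$, with $\|\dot S\|\le cM_j(1+\|S\|)$.

Hence the solution extends, and $M_{j+1}\le e^{c_1M_j}$ for some $c_1=c_1(\kappa)\ge1$. It follows that $2c_1M_{j+1}\le e^{2c_1M_j}$. Since $M_0\le1+2\kappa$, we get $M_m\le\tow(m+c)$. Unique solvability follows from Lemma \ref{cont}.

As $T\le m$, the constant $K$ of Lemma \ref{conv} is also at most $\tow(m+c)$, for a larger $c$. Lemmas \ref{disc} and \ref{conv} give the error bound for $p_0=S_0x_0$. The recursion has $md$ steps, each with $O(d)$ matrix operations.
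\end{proof}

For the lower bound, consider the complex scalar system
\begin{equation}\label{ex1}
dx=\hat q\,dt+x\,dw,\qquad dp=q\,dw,\qquad x(0)=1,\quad p(T)=\lambda x(T).
\end{equation}
In real terms, $x,p,q\in\mathbb R^2$, $C=\bar A=I$, $H$ is a multiple of a rotation, and the other matrices vanish. Theorem \ref{upper} applies. The Riccati equations reduce to $-\dot S=SP$ and $P(t)=S(\min(t+h,T))$. Therefore
\begin{equation}\label{p0}
S(t)=s(T-t;\lambda),\qquad p(0)=s(T;\lambda).
\end{equation}
We pose the following task.

\medskip\noindent\textbf{Problem (P).} Given $\operatorname{Re}\lambda$ and $\operatorname{Im}\lambda$ with $|\lambda|=2$, answer ``small'' if $|p(0)|\le1$ and ``large'' if $|p(0)|\ge4$. Either answer is allowed otherwise.

\begin{theorem}\label{lower}
Let $T\ge1$. The cost $\mathcal N$ of every arithmetic method for Problem (P) satisfies
\begin{equation}\label{main}
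6^{\mathcal N+1}\log(20T)\ge\log\log s(T).
\end{equation}
In particular:
\begin{enumerate}
\item[(i)] For $h=1$ and an integer $T=m\ge7$, the least possible cost lies between $\tow(m-6)$ and $\tow(m+c)$, where $c$ is an absolute constant. The upper bound is achieved by the discretization (\ref{scheme}).
\item[(ii)] For fixed $T>1$ and all sufficiently small $h$,
\[
\mathcal N\ge\tow\big(\lfloor(T-1)/h-\log(1/h)\rfloor-9\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
First, we bound the number of times the answer can change along the circle. Write $\lambda=2(1+\mathrm i\xi)/(1-\mathrm i\xi)$ with $\xi\in\mathbb R$, which omits only $\lambda=-2$. Both inputs are rational functions of $\xi$ of degree $2$. Delete the nodes that no input reaches. An arithmetic operation at most doubles the largest degree, so each tested quantity is a rational function of degree at most $2^{\mathcal N}$. It either vanishes identically or has at most $2^{\mathcal N+1}$ zeros and poles. There are fewer than $3^{\mathcal N}/2$ branching nodes. Thus at most $6^{\mathcal N}+1$ points cut the circle into open arcs on each of which the path through the tree is constant.

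Let $2e^{\mathrm i\theta_1},\dots,2e^{\mathrm i\theta_{2k}}$ be the points separating arcs with different answers. If there are none, take $k=1$ and $\theta_1=\theta_2=0$. In both cases $2\le2k\le6^{\mathcal N+1}$.

Next, we show that $k$ must be large. Define the entire function
\[
G(z)=\int_0^Ts(\tau-h;2z)\,d\tau=\sum_{j\ge1}g_jz^j,
\]
and put $u(\theta)=\operatorname{Re}G(e^{\mathrm i\theta})$. By Lemma \ref{growth}(i), (\ref{sexp}) and (\ref{p0}),
\[
0\le g_j\le(2T)^j,\qquad G(1/2)=\log s(T),\qquad |p(0)|=2e^{u(\theta)}\ \text{ for }\lambda=2e^{\mathrm i\theta}.
\]
Hence $u>-1$ where the answer is ``large'', and $u<1$ where it is ``small''. Put
\[
W(z)=\prod_{l=1}^{2k}(z-e^{\mathrm i\theta_l}),\qquad\psi(\theta)=\pm\prod_{l=1}^{2k}2\sin\frac{\theta-\theta_l}2.
\]
Choose the sign so that $\psi\ge0$ on the ``large'' arcs and $\psi\le0$ on the ``small'' arcs. Then $\psi u\ge-|\psi|$, and so $|\psi u|\le\psi u+2|\psi|$.

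We have $\psi(\theta)=\omega e^{-\mathrm ik\theta}W(e^{\mathrm i\theta})$ with $|\omega|=1$, and the moduli of the coefficients of $W$ sum to at most $4^k$. In particular $\psi$ has degree $k$, so the mean of $\psi u$ involves only $g_1,\dots,g_k$. This gives
\[
\frac1{2\pi}\int_0^{2\pi}|W(e^{\mathrm i\theta})u(\theta)|\,d\theta\le4^k\Big(\frac12(2T)^k+2\Big).
\]
On the unit circle, $WG=2Wu-W\overline G$. A Fourier coefficient of $W\overline G$ with nonnegative index involves only $g_1,\dots,g_{2k}$, so its modulus is at most $4^k(2T)^{2k}$. Therefore every Taylor coefficient of $WG$ has modulus at most
\[
4^k\big((2T)^k+4+(2T)^{2k}\big)\le3\cdot4^k(2T)^{2k}.
\]
Evaluating at $z=1/2$, where $|W|\ge4^{-k}$, we obtain
\[
\log s(T)=G(1/2)\le6(8T)^{2k}\le(20T)^{2k}.
\]
Together with $2k\le6^{\mathcal N+1}$, this proves (\ref{main}).

Finally, we derive (i) and (ii). If $s(T)\ge\tow(j)$ with $j\ge5$, and $y=\tow(j-4)$, then (\ref{main}) gives
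\[
(\mathcal N+1)\log6+\log\log(20T)\ge e^y.
\]
So $\mathcal N\ge y$ whenever $e^y>(y+1)\log6+\log\log(20T)$. In case (i), take $j=m-2$ by Lemma \ref{growth}(ii). The condition holds because $y\ge e$ and $T\le y+5$. In case (ii), take the largest $j$ allowed by Lemma \ref{growth}(iii). The condition holds for small $h$ because $j\to\infty$. For the upper bound in (i), apply Theorem \ref{upper} with $\kappa=2$ and $\varepsilon=1$, and test whether $|p_0|^2>6$.
\end{proof}

\begin{remark}
The lower bound does not come from the cost of writing down a large number: the output is one bit, and each operation costs one unit whatever the size of its operands. It is caused by the delay. For $h=0$, the Riccati equation of (\ref{ex1}) has the solution $\lambda/(1-\lambda(T-t))$ for as long as it exists.
\end{remark}

The solution of (\ref{ex1}) can itself be as large as a tower. One might hope that discretization works well at least when the solution is of moderate size. To see that it need not, consider complex scalar processes satisfying
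\begin{equation}\label{ex2}
\begin{aligned}
&dx=(\hat p^1-\hat q^1+\hat q^2)\,dw,\qquad dp^1=q^2\,dt+q^1\,dw,\qquad dp^2=q^2\,dw,\\
&x(0)=1,\qquad p^1(T)=\zeta x(T),\qquad p^2(T)=x(T),
\end{aligned}
\end{equation}
where the superscripts denote components. This is (\ref{FB}) with
\[
\bar B=\begin{bmatrix}1&0\end{bmatrix},\quad\bar C=\begin{bmatrix}-1&1\end{bmatrix},\quad\bar D=\begin{bmatrix}0&-1\\0&0\end{bmatrix},\quad H=\begin{bmatrix}\zeta\\1\end{bmatrix},
\]
and all other matrices zero. For $\zeta=1$ the system is real.

\begin{theorem}\label{tame}
For all $\zeta\ne0$ and $T>0$, the system (\ref{ex2}) satisfies (R) and is uniquely solvable.
\begin{enumerate}
\item[(i)] Let $\zeta=1$. Then $\|S\|,\|P\|\le\sqrt2$, $0<L\le1$ and $0<Ep^1(t)\le1$. Each of $x(t)$, $p^i(t)$, $q^i(t)$ has $L^2(\Omega)$ norm at most $4$.
\item[(ii)] Let $\zeta=1$, $d\ge2$ and $2/\delta\le s(T-3h)$. Then either (\ref{scheme}) has infinitely many solutions, or it has a unique solution and
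\[
\max_k|Ep_k^1|\ge\frac{h\,2^d}{3d^3}.
\]
\item[(iii)] Let $T\ge3h$ and suppose that $r:=5T/(h\,s(T-3h))<1$. As $\zeta$ ranges over the disc $|\zeta-1|<r$, the number $|p^1(0)|$ takes every value between $1/s(T)$ and $s(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $v(\tau)=1/s(\tau;1/\zeta)$. By (\ref{sexp}) this is finite and nonzero, and $v'(\tau)=-v(\tau)/v(\tau-h)$ for $\tau>0$. With $\tau=T-t$, the Riccati equations are solved by
\[
S=\begin{bmatrix}v(\tau)\\1\end{bmatrix},\quad P=\begin{bmatrix}v(\tau-h)\\1\end{bmatrix},\quad1-\bar CP=v(\tau-h),\quad L=\frac{v(\tau)}{v(\tau-h)}.
\]
So (R) holds, Lemma \ref{cont} applies, and $p^1(0)=v(T)$.

\medskip
First, we prove (i). For $\zeta=1$, $v$ is positive and nonincreasing. Thus $0<L\le1$ and $\int_0^TL\,dt=1-v(T)\le1$. By (\ref{loop}), $dx=L\hat x\,dw$. Hence $Ex(t)=1$, $Ep^1(t)=v(T-t)$ and $E|x(t)|^2\le\exp\int_0^TL^2\,dt\le e$. Since $\Pi=(L,0)^\top$, formula (\ref{pq}) bounds the remaining norms by $2\sqrt e<4$.

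\medskip
Next, we prove (ii). In (\ref{XL})--(\ref{Pk}) we have $X_k=1$, $S_{N-j}=(v_j,1)^\top$ and $P_{N-j}=(v_{j-d},1)^\top$. Here $v_j=1$ for $j\le0$ and, with $\ell_j=L_{N-1-j}$,
\[
v_{j-d}\,\ell_j=v_j,\qquad v_{j+1}=v_j-\delta\ell_j,\qquad\det\Gamma_{N-1-j}=v_{j-d},\qquad0\le j<N.
\]
Suppose the sequence $v_j$ has a first zero at an index $i\le N-1-d$. Then we may take $\ell_j=0$ for $i\le j<N-1$ and choose $\ell_{N-1}=L_0$ freely. By Lemma \ref{disc}, there are infinitely many solutions.

Otherwise the solution is unique and $Ep^1_{N-j}=v_j$. The numbers $z_j=v_j/\delta$ satisfy
\begin{equation}\label{z}
z_{j+1}=z_j\Big(1-\frac1{z_{j-d}}\Big),\qquad z_j=1/\delta\ge2\quad(j\le0).
\end{equation}
Let $j_0$ be the first index with $z_j\le1$, and $j_1$ the first with $z_j\le1/2$.

\emph{Step 1: comparison with $v$.} Since $|v'|\le1$, for $a\ge-h$ with $v(a)>\delta$ we have
\[
\frac{v(a+h+\delta)}{v(a+h)}=\exp\Big(-\int_0^\delta\frac{du}{v(a+u)}\Big)\ge\exp\Big(-\int_0^\delta\frac{du}{v(a)-u}\Big)=1-\frac\delta{v(a)}.
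\]
By induction, for $0\le j\le\min(j_0+d,N)$,
\begin{equation}\label{comp}
0<\delta z_j\le v(j\delta),\qquad0\le z_{j-1}-z_j\le1.
\end{equation}
The hypothesis says that $v((N-3d)\delta)\le\delta/2$. Hence $j_0\le N-3d$.

\emph{Step 2: decay after $j_0$.} For $0\le i<d$, (\ref{comp}) gives $z_{j_0+i-d}\le d+1-i$. So $z_{j_0+i+1}\le z_{j_0+i}(d-i)/(d+1-i)$, and
\begin{equation}\label{decay}
0<z_{j_0+i}\le\frac{d+1-i}{d+1},\qquad0\le i\le d.
\end{equation}
Thus $j_0\le j_1\le j_0+d$ and $z_{j_1}>0$. Also $j_1\le N-3d$: this is clear if $j_0+d<N-3d$, and otherwise follows from (\ref{comp}) at $j=N-3d$. In particular $j_1+2d+1\le N$.

\emph{Step 3: growth.} For $j<j_1+d$, the multiplier in (\ref{z}) has modulus less than $1$. Hence $0<|z_j|\le1/2$ for $j_1\le j\le j_1+d$. The value $z_{j_1+d}$ may be extremely small, but the multiplier that it produces one delay later compensates for this:
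\[
|z_{j_1+2d+1}|=|z_{j_1+d}|\prod_{j=j_1}^{j_1+d}\Big|1-\frac1{z_j}\Big|\ge\frac12\prod_{j=j_1}^{j_1+d-1}\Big(\frac1{|z_j|}-1\Big).
\]
Every factor in the last product is at least $1$. By (\ref{decay}), the indices $j=j_0+i$ with $\lfloor d/2\rfloor+1\le i\le d-1$ occur in it, and their factors are at least $i/(d+1-i)$. Therefore
\[
|z_{j_1+2d+1}|\ge\frac12\prod_{i=\lfloor d/2\rfloor+1}^{d-1}\frac i{d+1-i}=\frac1{2d}\binom d{\lfloor d/2\rfloor}\ge\frac{2^d}{2d(d+1)}.
\]
Multiplying by $\delta=h/d$ and using $2(d+1)\le3d$ proves (ii).

\medskip
Finally, we prove (iii). The function $f(\zeta)=p^1(0)=1/s(T;1/\zeta)$ is holomorphic and has no zeros on the disc. We have $f'(1)/f(1)=g(T)$, where $g(\tau)=\partial_\lambda\log s(\tau;\lambda)|_{\lambda=1}$. By (\ref{sexp}), $g=1$ on $(-\infty,0]$ and
\[
g(\tau)=1+\int_0^\tau s(u-h)g(u-h)\,du,\qquad\tau\ge0.
\]
For $\tau\ge h$ we also have $s(\tau-h)=1+\int_h^\tau s(u-h)s(u-2h)\,du$. Comparison in steps of length $h$ gives $g(\tau)\ge s(\tau-h)$. By monotonicity of $s$,
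\begin{equation}\label{gT}
g(T)\ge s(T-h)\ge s(T-3h)\int_{T-2h}^{T-h}s\ge\frac hT\,s(T-3h)\int_{-h}^{T-h}s=\frac5r\log s(T).
\end{equation}

Suppose that $|f|\le s(T)$ on the disc. Then $\varphi=\log s(T)-\log f$ has nonnegative real part there, and $\varphi(1)=2\log s(T)$. Carath\'eodory's inequality $|\varphi'(1)|\le2\operatorname{Re}\varphi(1)/r$ gives $g(T)\le(4/r)\log s(T)$, contradicting (\ref{gT}). So $|f|$ exceeds $s(T)$ somewhere in the disc. Since $f(1)=1/s(T)$, continuity gives (iii).
\end{proof}

\begin{remark}
Take $h=1$ and $T=7$. By Lemma \ref{growth}(ii), part (ii) applies to all $d$ with $15\le d\le10^{200}$. If the discrete solution is unique, its error in $Ep^1$ is at least $2^d/(3d^3)-1>2$ at some grid time.

For $h=1$ and an integer $T=m\ge6$, part (ii) applies whenever $4\le2d\le\tow(m-5)$. On the other hand, $|1-\bar CP|^{-1}\le s(m)\le\tow(m+c)$ by Theorem \ref{upper}. So, by Lemma \ref{conv}, the error in $Ep^1$ is at most $\tow(m+c)/d$ once $d\ge\tow(m+c)$. The scheme therefore does converge, and the threshold is a tower of height $m+O(1)$.
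\end{remark}

\begin{remark}
Part (iii) does not refer to any particular scheme. A method that knows $\zeta$ only to within $r$ cannot certify even the order of magnitude of $p^1(0)$ at $\zeta=1$. For $h=1$ and $T=m$, the number of digits of $\zeta$ that it needs is at least a tower of height $m-O(1)$.
\end{remark}

\section{Application to Differential Games with Delayed Information}

In the control problem of \cite[Section 4]{MXZ}, the optimal cost lies between zero and the cost of $u=0$, so it grows at most exponentially in $T$. We show that a tower appears as soon as there are two decision makers. Consider the real scalar states
\[
dx=u_2\,dt+x\,dw,\quad x(0)=1,\qquad dy=u_1\,dw,\quad y(0)=0,
\]
where $u_1,u_2$ are square integrable and $\mathcal F_{t-h}$-adapted. Player $i$ chooses $u_i$ to minimize $J_i$, where
\[
J_1=E|x(T)-y(T)|^2,\qquad J_2=E\int_0^T|u_2-u_1|^2\,dt.
\]
The first player hedges $x(T)$, and the second imitates the first. Each cost is nonnegative and uniformly convex in that player's own control.

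\begin{coro}
For every $T>0$ and $0<h\le1$, the game has exactly one open-loop Nash equilibrium. At the equilibrium, $Ex(T)=s(T)$ and $J_1\ge s(T)^2$. In particular, $J_1\ge\tow(m-2)^2$ for $h=1$ and integer $T=m\ge3$.
\end{coro}

\begin{proof}
Fix $u_2$, let $p(t)=E[x(T)|\mathcal F_t]$, and write $dp=q\,dw$. By the It\^o isometry,
\[
J_1=(Ex(T))^2+E\int_0^T|q-u_1|^2\,dt.
\]
So the unique best response of the first player is $u_1=\hat q$. That of the second player is $u_2=u_1$. Equilibria therefore correspond exactly to the solutions of (\ref{ex1}) with $\lambda=1$. The claims follow from Theorem \ref{upper}, (\ref{p0}) and Lemma \ref{growth}(ii).
\end{proof}

\section{Conclusions}

Under the Riccati hypothesis of \cite{MXZ}, the discrete Riccati recursion converges. For unit delay, however, the number of steps required can be a tower of exponentials of height $T+O(1)$, even when the solution is uniformly bounded in mean square. On Problem (P), no arithmetic method lowers this height by more than a constant. We have not determined the best additive constant. The lower bounds concern the general equations (\ref{FB}), and we do not claim them for the convex control problem with a single controller.

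\section{Appendices}

\subsection*{Proof of Lemma \ref{cont}}

Equation (\ref{RS}) reads $-\dot S=DS+SA+Q+\bar DP\bar A-\Pi$. Variation of constants on $[t,t+\theta]$ and (\ref{RP}) give the first identity below. Differentiating it gives the second, for almost all $t$:
\begin{equation}\label{Pdot}
P(t)=S(t)+\int_t^{t+h}P(t,r)\,dr,\qquad-\dot P=DP+PA+\bar DP\bar A+Q-P(t,t+h).
\end{equation}

Let $x$ be any process with $dx=(Ax+\beta)dt+\sigma\,dw$ and $\sigma=\bar Ax+\gamma$, where $\beta,\gamma$ are square integrable and $\mathcal F_{t-h}$-adapted. For $r-h\le t\le r$ we have $\partial_t\hat x(t|r-h)=A\hat x(t|r-h)+\beta(t)$. By Fubini's theorem, $J(t)=\int_t^{t+h}P(t,r)\hat x(t|r-h)\,dr$ is absolutely continuous, with
\[
\dot J=-DJ+(P-S)\beta+P(t,t+h)x-\Pi\hat x.
\]
Put $\tilde p=Px-J$. Then $\tilde p(T)=Hx(T)$, $E[\tilde p(t)|\mathcal F_{t-h}]=S\hat x$, and
\begin{equation}\label{ptilde}
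d\tilde p=-(D\tilde p+\bar DP\sigma+Qx-\rho)\,dt+P\sigma\,dw,\qquad\rho=S\beta+\bar DP\gamma+\Pi\hat x.
\end{equation}

For existence, note that (\ref{loop}) has a unique solution by Picard iteration, since conditional expectation contracts $L^2$. For this solution $\beta=(BS+CPL)\hat x$ and $\gamma=(L-\bar A)\hat x$, so $\rho=0$. Take $p=\tilde p$ and $q=P\sigma$. Then $\hat p=S\hat x$ and $\hat q=PL\hat x$. Since $L=\bar A+\bar BS+\bar CPL$, we get $\beta=B\hat p+C\hat q$ and $\gamma=\bar B\hat p+\bar C\hat q$. Thus (\ref{FB}) holds.

For uniqueness, let $(x,p,q)$ be any solution. Take $\beta=B\hat p+C\hat q$ and $\gamma=\bar B\hat p+\bar C\hat q$, and put $\pi=p-\tilde p$ and $\eta=q-P\sigma$. Conditioning on $\mathcal F_{t-h}$ gives
\[
\hat p=S\hat x+\hat\pi,\qquad\hat q=P\hat\sigma+\hat\eta,\qquad\hat\sigma=L\hat x+(I-\bar CP)^{-1}(\bar B\hat\pi+\bar C\hat\eta).
\]
The terms in $\hat x$ cancel in $\rho$, so $\rho$ is a linear function of $(\hat\pi,\hat\eta)$ with bounded coefficients. By (\ref{ptilde}),
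\[
d\pi=-(D\pi+\bar D\eta+\rho)\,dt+\eta\,dw,\qquad\pi(T)=0.
\]
It\^o's formula and the inequalities of Jensen and Young give, for some constant $K_0$,
\[
E|\pi(t)|^2+\frac12\int_t^TE|\eta|^2\,du\le K_0\int_t^TE|\pi|^2\,du.
\]
Hence $\pi=0$ and $\eta=0$, and (\ref{loop})--(\ref{pq}) hold. \qed

\subsection*{Proof of Lemma \ref{disc}}

Let $\mathcal D_j=E_j-E_{j-1}$. Consider the relations
\begin{align}
p_k&=S_kE_{k-d}x_k+\sum_{i=1}^dP_k^i\,\mathcal D_{k-d+i}x_k,\label{dp}\\
x_{k+1}&=\tilde Ax_k+(X_k-\tilde A)E_{k-d}x_k+\sigma_k\Delta w_k,\qquad\sigma_k=\bar Ax_k+(L_k-\bar A)E_{k-d}x_k.\label{dx}
\end{align}
At $k=N$, (\ref{dp}) is the terminal condition. Suppose that (\ref{dp}) holds at $k+1$, and that $x_{k+1}=\tilde Ax_k+\beta+\sigma_k\Delta w_k$ and $\sigma_k=\bar Ax_k+\gamma$, with $E_{k-d}\beta=\beta$ and $E_{k-d}\gamma=\gamma$. Then
\[
q_k=P_{k+1}\sigma_k,\qquad E_{k-d}p_{k+1}=S_{k+1}E_{k-d}x_{k+1}.
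\]
So the equations for $x_{k+1}$ and $\sigma_k$ in (\ref{scheme}) are equivalent to
\[
\Gamma_k\begin{bmatrix}E_{k-d}x_{k+1}\\E_{k-d}\sigma_k\end{bmatrix}=\begin{bmatrix}\tilde A\\\bar A\end{bmatrix}E_{k-d}x_k.
\]
This holds under (\ref{dx}), and it forces (\ref{dx}) when $\Gamma_k$ is invertible.

Under (\ref{dx}), apply $E_{k-d}$ to $\tilde DE_kp_{k+1}+\delta\bar Dq_k+\delta Qx_k$. By (\ref{Sk}), the result is $S_kE_{k-d}x_k$. Applying $\mathcal D_{k-d+i}$ with $1\le i\le d$ removes $\beta$ and $\gamma$, and gives $P_k^i\mathcal D_{k-d+i}x_k$ by (\ref{Pk}). These $d+1$ operators sum to $E_k$. So the backward equation at step $k$ is equivalent to (\ref{dp}) at $k$.

Consequently, defining $x$ by (\ref{dx}) and $p$ by (\ref{dp}) gives a solution with the stated properties. If all $\Gamma_k$ are invertible, backward induction shows that every solution satisfies (\ref{dp})--(\ref{dx}). \qed

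\subsection*{Proof of Lemma \ref{conv}}

Here $O(a)$ denotes a term of norm at most $M^ca$. We choose the exponent in $K$ last, so that $K\delta\le1$ makes $\delta$ smaller than any required fixed power of $1/M$. Put $\varepsilon_k=\|S_k-S(t_k)\|+\|P_k-P(t_k)\|$, so that $\varepsilon_N=0$.

Suppose that $\varepsilon_j\le1/(2\kappa M)$ for all $j>k$. On the segment from $(S(t_j),P(t_j))$ to $(S_j,P_j)$, the inverse of $I-\bar CP$ has norm at most $2M$. Hence $F$ has Lipschitz constant $O(1)$ there. The Schur complement of the lower right block of $\Gamma_k$ is $I+O(\delta)$, so $\Gamma_k$ is invertible and $X_k=I+O(\delta)$. Substitution in (\ref{XL}) and (\ref{Sk}) gives
\begin{equation}\label{euler}
S_k=S_{k+1}+\delta F(S_{k+1},P_{k+1})+O(\delta^2).
\end{equation}
Iterating (\ref{Pk}), with $\nu=\min(d,N-k)$, gives
\begin{equation}\label{quad}
P_k=\tilde D^\nu S_{k+\nu}\tilde A^\nu+\delta\sum_{i=0}^{\nu-1}\tilde D^i(\bar DP_{k+i+1}\bar A+Q)\tilde A^i.
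\end{equation}

By (\ref{RS}) and (\ref{Pdot}), $S$ and $P$ are Lipschitz with constant $O(1)$. Since $h\le1$, we have $\tilde D^i=e^{Di\delta}+O(\delta)$ and $\tilde A^i=e^{Ai\delta}+O(\delta)$ for $i\le d$. So the grid values of $S$ and $P$ satisfy (\ref{euler}) up to $O(\delta^2)$ and (\ref{quad}) up to $O(\delta)$. We subtract, sum the first relation over the steps, and insert the result into the second. For some $c_1=c_1(\kappa)$, this yields
\[
\varepsilon_k\le M^{c_1}\delta\Big(1+T+\sum_{j>k}\varepsilon_j\Big),
\]
and the same inequality at all later indices. The discrete Gronwall inequality gives $\varepsilon_k\le M^{c_1}\delta(1+T)\exp(M^{c_1}T)$. If the exponent in $K$ is large enough, this is at most $K\delta/(2\kappa M)$. This closes the induction and proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{Ant} F. Antonelli, Backward-forward stochastic differential equations, \emph{Ann. Appl. Probab.} 3 (1993).
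\bibitem{BZ} C. Bender and J. Zhang, Time discretization and Markovian iteration for coupled FBSDEs, \emph{Ann. Appl. Probab.} 18 (2008).
\bibitem{BO} M. Ben-Or, Lower bounds for algebraic computation trees, \emph{Proc. 15th ACM Symposium on Theory of Computing} (1983).
\bibitem{BGP} O. Bournez, D. S. Gra\c{c}a and A. Pouly, Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length, arXiv:1601.05360.
\bibitem{GNR} I. Gy\H{o}ri, Y. Nakata and G. R\"ost, Unbounded and blow-up solutions for a delay logistic equation with positive feedback, arXiv:1709.07295.
\bibitem{JMY} A. Jentzen, T. M\"uller-Gronbach and L. Yaroslavtseva, On stochastic differential equations with arbitrary slow convergence rates for strong approximation, arXiv:1506.02828.
\bibitem{MPY} J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, \emph{Probab. Theory Related Fields} 98 (1994).
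\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang and J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, \emph{Ann. Appl. Probab.} 25 (2015).
\bibitem{MXZ} T. Ma, J. Xu and H. Zhang, A new approach for solving delayed forward and backward stochastic differential equations, arXiv:2008.03488.
\bibitem{MY} T. M\"uller-Gronbach and L. Yaroslavtseva, On hard quadrature problems for marginal distributions of SDEs with bounded smooth coefficients, arXiv:1603.08686.
\bibitem{NPS} F. Nazarov, L. Polterovich and M. Sodin, Sign and area in nodal geometry of Laplace eigenfunctions, arXiv:math/0402412.
\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999).
\bibitem{Rob} M. S. Robertson, The variation of the sign of $V$ for an analytic function $U+iV$, \emph{Duke Math. J.} 5 (1939).
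\bibitem{Yong} J. Yong, Linear forward-backward stochastic differential equations, \emph{Appl. Math. Optim.} 39 (1999).
\bibitem{ZLXF} H. Zhang, L. Li, J. Xu and M. Fu, Linear quadratic regulation and stabilization of discrete-time systems with delay and multiplicative noise, \emph{IEEE Trans. Automat. Control} 60 (2015).
\bibitem{ZX} H. Zhang and J. Xu, Control for It\^o stochastic systems with input delay, \emph{IEEE Trans. Automat. Control} 62 (2017).
\bibitem{XZ} X. Zhang, Convergence and sharp rates for adaptive time discretization of fully coupled forward--backward SDEs, arXiv:2612.34219.
\end{thebibliography}

\end{document}
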